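# Developing Countermeasures Against an Adaptive Attacker: Near-Minimax Strategies with an Enlarged Budget, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who funds countermeasures faces an attacker who watches these decisions and chooses which weapons to develop, and when. We study this game, with any number of stages, in the setting of Golany, Kress, Penn, and Rothblum, with deterministic development times and damage that adds over weapons. The attacker selects from a known list of programs, each charged to one of its budgets. The defender may fund several efforts on the same countermeasure.

For fixed $\varepsilon>0$, we compute in polynomial time a strategy whose worst-case damage is at most $1+\varepsilon$ times the minimax damage attainable with a global budget $C$. The strategy spends $O(\log n)C$ if each program yields one weapon, and $O(\log^2 n/\log\log n)C$ in general, where $n$ counts the weapons and the options of both sides. Both orders are optimal for polynomial-time defenders: the first unless P = NP, and the second unless NP has quasi-polynomial-size circuits.

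We also consider periodic budgets of polynomially related sizes, with one weapon per program. If unspent funds carry over, a budget factor of $O(\log^2 n)$ suffices. If they expire and start times may be restricted, then under the same circuit assumption even a factor of $2^{(\log n)^{1-\delta}}$, for fixed $\delta>0$, does not.

*Subject classifications:* arms race; multistage robust optimization; approximation algorithms.

## 1. Introduction

In an arms race, each party's investments change what the other party finds worth building. We consider an attacker, Red ($R$), who develops weapons, and a defender, Blue ($B$), who develops countermeasures (CMs). Development takes time, so $B$ must divide its money between anticipation and reaction. A CM that is started early may address a weapon that $R$, having noticed it, never builds. A CM that is started after a weapon is detected may arrive too late.

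Golany et al. (2012a) formulate $B$'s problem for the case in which intelligence supplies $R$'s entire deployment schedule. They select CMs, development intensities, and start times so as to minimize cumulative damage under global or temporal budgets. They name multistage models with recourse as the next step. A companion study (Golany et al. 2012b) treats stochastic and game-theoretic races in which CMs are developed in a predetermined pattern.

The present paper removes the known schedule. We assume that $B$ knows $R$'s options and budgets, but learns $R$'s choices only as the race unfolds. Recourse can then be essential. Suppose that there are many weapons, each with its own quickly developed CM, and that $R$ can afford only one of them. A reacting defender avoids all damage by buying one CM, whereas a fixed portfolio must contain them all. A general strategy, however, is a decision tree of exponential size. We ask how much extra money lets an efficiently computable strategy do essentially as well as the best such tree.

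The closest earlier work concerns robust covering. Feige et al. (2007) study two-stage set cover against an adversary who picks a given number of elements. They show that even the fractional problem is hard to approximate within $o(\log n/\log\log n)$. Gupta et al. (2014) obtain a logarithmic ratio by covering some elements in advance and the others one at a time. Our strategies share this form, and our use of a randomly sampled adversary also has its origin in their analysis. Gupta et al. (2016) handle two-stage knapsack and matroid adversaries, losing the competitive ratio of an online covering algorithm. Gupta et al. (2013) allow many stages, in a model where each stage rules demands out.

For two-stage covering with continuous variables, El Housni and Goyal (2021) analyze the affine policies of Ben-Tal et al. (2004). They prove a ratio of $O(\log n/\log\log n)$ for one adversarial budget and $O(\log^2 n/\log\log n)$ for several disjoint budgets. All of these results bound a single total cost. If damage is included in that cost as a penalty, the logarithmic loss applies to the damage too.

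Our results assume deterministic development times and additive damage. Each of $R$'s programs is charged to one budget, and $B$ may fund more than one effort on a CM. Under these assumptions, and for fixed $\varepsilon$, we keep the damage within $1+\varepsilon$ of the minimax value, with indivisible projects and any number of stages. The contribution has three parts.

(a) With a global budget and one weapon per program, a budget factor of $O(\log n)$ suffices (Proposition 1). Unless P = NP, this order is needed even when $R$'s schedule is known (Proposition 2). Thus, an adaptive attacker does not change the order of the required factor.

(b) With a global budget and programs that yield several weapons, a factor of $O(\log^2 n/\log\log n)$ suffices (Proposition 3). This order is necessary unless NP has quasi-polynomial-size circuits (Proposition 4). The difficulty of assessing a threat and the difficulty of countering it multiply.

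(c) The two cash flow rules of Golany et al. (2012a) behave very differently in the race. Consider one weapon per program and budgets of polynomially related sizes. If funds carry over, a factor of $O(\log^2 n)$ suffices (Proposition 5). If they expire and start times may be restricted, no factor $2^{(\log n)^{1-\delta}}$ suffices, under the assumption in (b) (Proposition 6).

Section 2 defines the game. Section 3 treats a global budget and §4 treats temporal budgets. Section 5 lists open questions. The lower bounds are proved in the appendix.

## 2. Problem Formulation

Let $\mathcal W$ be the set of potential weapons and $[0,T]$ the time horizon. An operational weapon $w$ causes damage at rate $d_0^w\ge0$ if no CM is available, and at rate $d_m^w\ge 0$ in the presence of CM $m$ alone. When several CMs are available, the lowest rate applies.

The options of $B$ form an explicit list $\mathcal J$ of *plans*. Plan $j$ develops CM $m_j$, starts at time $\tau_j$, is completed at time $t_j$, and costs $c_j\ge0$. Different intensities and start times are represented by different plans. We allow $B$ to fund several plans for the same CM and to pay for each in full, as when a crash effort overtakes a slow one. Until §4, $B$ has a single budget $C>0$, and plans that cost more than $C$ are deleted.

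The weapons are partitioned into *programs*. Each program can be pursued in one or more ways, called *moves*, and $\mathcal I$ is the list of all moves. Move $i$ costs $a_i\ge0$ and is detected by $B$ at time $\sigma_i$. It makes each weapon $w$ of its program $W_i$ operational at a time $s_i^w\le T$. Secret development corresponds to detection at deployment.

The attacker has one or more *accounts*, for example one per fiscal year, each with a positive budget. Every program is charged to one account. A *campaign* is a set of moves that contains at most one move per program and respects every account. Let $\mathcal U$ be the family of campaigns. All data are rational, and we put $n=|\mathcal W|+|\mathcal I|+|\mathcal J|$, assuming $n\ge16$. For a vector $y$ and a set $S$, we write $y(S)=\sum_{j\in S}y_j$.

If $R$ carries out campaign $U$ and $B$ funds the set of plans $S$, the damage is

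$$
D(U,S)=\sum_{i\in U}f_i(S),\qquad
f_i(S)=\sum_{w\in W_i}\int_{s_i^w}^{T}\min\Big(\{d_0^w\}\cup\{d^w_{m_j}:j\in S,\ t_j\le t\}\Big)\,dt. \tag{1}
$$

A *strategy* assigns a set $S(U)\subseteq\mathcal J$ to each campaign, so that whether $j\in S(U)$ depends only on $\{i\in U:\sigma_i\le\tau_j\}$. It has *budget factor* $\alpha$ if $c(S(U))\le\alpha C$ for all $U$, and it is *feasible* if this holds with $\alpha=1$. The minimax damage is

$$
V=\min_{S(\cdot)\text{ feasible}}\ \max_{U\in\mathcal U}D(U,S(U)).
$$

However $R$ reacts to $B$, the play produces some campaign. A bound that holds for all $U$ therefore holds against every adaptive attacker, even one who knows $B$'s strategy.

Our algorithms meet a stronger benchmark. Let $V_0$ be the minimum of $\max_U\mathbb E\,D(U,S(U))$ over all probability distributions on feasible strategies. This is the value of the game when $B$ may randomize and $R$ observes nothing. Clearly, $V_0\le V$.

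For the lower bounds, an *efficient $\alpha$-defender* is a deterministic algorithm that makes each decision in polynomial time, given the instance and the moves detected so far. On every instance with $V=0$, it must suffer no damage and have budget factor $\alpha(n)$. Ruling out such a defender rules out every finite approximation ratio for the damage at that budget factor.

## 3. A Global Budget Constraint

In §3.1 we describe a simple class of strategies and its linear relaxation. In §3.2 we show how $R$ can randomize so that its next move is hard to predict. In §3.3 we use this fact to compare the relaxation with $V_0$, and in §§3.4 and 3.5 we round it. Throughout, $0<\varepsilon\le1/12$.

### 3.1. Playbooks and Their Relaxation

Let $\mathcal J_i=\{j:\tau_j\ge\sigma_i\}$ be the set of plans that can still be started when move $i$ is detected. A *playbook* consists of a standing portfolio $S_0\subseteq\mathcal J$ and a response $S_i\subseteq\mathcal J_i$ to each move. It defines the strategy
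$$S(U)=S_0\cup\bigcup_{i\in U}S_i.$$
The response to a move does not depend on anything else that $R$ has done.

For $w\in W_i$, cut the rectangle $[s_i^w,T]\times[0,d_0^w]$ at all completion times $t_j$ and all rates $d^w_{m_j}$. We call the pieces *cells*, and let $E_i$ be the set of cells of move $i$. There are at most $n^4$ cells in all. If cell $e$ of weapon $w$ has area $p_e$ and lower left corner $(t,d)$, let
$$N_e=\{j:t_j\le t,\ d^w_{m_j}\le d\}$$
be the set of plans that *cover* it. By (1), $f_i(S)$ is the total area of the cells of $E_i$ that $S$ does not cover.

A *fractional playbook* $x$ consists of nonnegative vectors $x^0$ and $x^i$, $i\in\mathcal I$, indexed by $\mathcal J$, where $x^i$ vanishes outside $\mathcal J_i$. With $r_+=\max\{r,0\}$, its damage from move $i$ is

$$
F_i(x)=\sum_{e\in E_i}p_e\big(1-x^0(N_e)-x^i(N_e)\big)_+ .
$$

This function is convex, and it does not change when the entries of $x$ are truncated at 1.

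### 3.2. Unpredictable Campaigns

Fix an ordering of the moves by nondecreasing detection time. For $\rho\in\mathbb R_+^{\mathcal I}$, call a random set $X\subseteq\mathcal I$ *$\rho$-unpredictable* if

$$
\Pr\big(i\in X\mid X\cap\{i':i'<i\}\big)\le\rho_i\quad\text{for every } i.
$$

Let $Y$ be any random campaign and put $q_i=\Pr(i\in Y)$. The early moves of $Y$ may reveal the later ones. We give two unpredictable substitutes for $Y$. The first, obtained by standard sampling with alteration, retains a constant share of every move.

**LEMMA 1.** *There is a $q$-unpredictable random campaign $X$ with $\Pr(i\in X)\ge q_i/32$ for all $i$.*

PROOF. Call a move expensive if it costs more than half the budget of its account, and cheap otherwise. Select one of the two kinds by a fair coin. Scan the moves of that kind in order, and offer each move $i$ independently with probability $q_i/8$. Accept an offered move if the accepted set remains a campaign. The result is $q$-unpredictable.

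Suppose that $i$ is offered. Another move of its program is offered with probability at most $1/8$. If $i$ is expensive, another move of its account is offered with probability at most $1/8$, because a campaign has at most one expensive move per account. If $i$ is cheap, Markov's inequality shows that the other offered moves use more than half of its account with probability at most $1/4$. Hence $i$ is accepted with probability at least $1/2$. □

The second substitute retains almost all of a given linear objective while respecting $R$'s budgets exactly. It is the source of the factor $1+\varepsilon$. The proof uses random coloring in the manner of Alon et al. (1995).

**LEMMA 2.** *There is a number $\kappa_\varepsilon=\exp(O(\varepsilon^{-3}\ln(1/\varepsilon)))\ge1$ with the following property. Let $v\in\mathbb R_+^{\mathcal I}$ and $G=\max_{U\in\mathcal U}v(U)$, and suppose that $v(Y)=G$ with probability 1. Then some $\kappa_\varepsilon q$-unpredictable random campaign $X$ has $\mathbb E\,v(X)\ge(1-6\varepsilon)G$.*

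PROOF. The family $\mathcal U$ is a product over the accounts, so $Y$ maximizes $v$ within each account. Independent constructions for the accounts can be combined. We may therefore assume that there is one account, with budget $A$. If $G=0$, take $X=\emptyset$. Otherwise, scale $v$ so that $G=1$.

*Step 1: Fixing a pattern.* Put $\gamma=\varepsilon^3/2$ and $r=\lceil1/\gamma\rceil$. Call move $i$ large if $v_i>\gamma$, and small otherwise. A realization of $Y$ has large moves $i_1<\dots<i_u$ with $u\gamma<1$. Its *type* is $(u,g_1,\dots,g_u)$, where $g_l$ is $v_{i_l}$ rounded down to a multiple of $\varepsilon\gamma$. There are at most $(2+1/(\varepsilon\gamma))^r$ types.

Color the programs independently, using color 0 with probability $1-\varepsilon$ and each of the colors $1,\dots,r$ with probability $\varepsilon/r$. Moves inherit these colors. A realization is *well colored* if each $i_l$ has color $l$ and its small moves of nonzero color have total value at most $2\varepsilon$. Its moves lie in distinct programs, so Markov's inequality shows that this has probability at least $(\varepsilon/r)^r/2$.

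We can thus fix a coloring and a type for which the event $\mathcal A$, that $Y$ is well colored and has this type, has probability at least
$$\eta=\tfrac12(\varepsilon/r)^r\big(2+1/(\varepsilon\gamma)\big)^{-r}.$$
On $\mathcal A$, let $Y_l=\{i_l\}$ for $1\le l\le u$, and let $Y_0$ consist of the small moves of $Y$ that have color 0. Then $v(Y_l)\ge g_l$ for $l=0,\dots,u$, where $g_0=1-3\varepsilon-\sum_{l\ge1}g_l$.

*Step 2: Dividing the budget.* For $0\le l\le u$, let $A_l$ be the least number with
$$\Pr(a(Y_l)\le A_l\mid\mathcal A)\ge1/(r+1).$$
Each event $a(Y_l)<A_l$ has conditional probability less than $1/(r+1)$. Some realization avoids all of these events, and so $\sum_lA_l\le A$.

For a move $i$ of color $l\le u$, put
$$y_i=\Pr\big(i\in Y_l\mid\mathcal A,\ a(Y_l)\le A_l\big)\le(r+1)q_i/\eta.$$
Put $y_i=0$ for all other moves.

*Step 3: Sampling independently.* Form one block from the moves of each color $1,\dots,u$, and one block from the moves of each program of color 0. The $y$-mass of a block is at most 1, with equality for the first $u$ blocks. Independently in each block, select at most one move, choosing $i$ with probability $(1-\varepsilon)y_i$. Call the resulting set $Z$. Each block is empty with probability at least $\varepsilon$, so $Z$ is $(y/\varepsilon)$-unpredictable.

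With probability $(1-\varepsilon)^u$, each color $l=1,\dots,u$ contributes a move, whose cost is at most $A_l$ and whose value is at least $g_l$.

The part $Z_0$ of color 0 is independent of these choices. Its expected cost is at most $(1-\varepsilon)A_0$, so $\Pr(a(Z_0)\le A_0)\ge\varepsilon$. Its value has mean at least $g_0-\varepsilon$ and variance at most $\gamma$. By Chebyshev's inequality, $\Pr(v(Z_0)<g_0-2\varepsilon)\le\varepsilon/2$. Consequently, the event
$$\mathcal E=\{Z\in\mathcal U,\ v(Z)\ge1-5\varepsilon\}$$
has probability at least $\beta=(1-\varepsilon)^r\varepsilon/2$.

*Step 4: Conditioning.* For a history $h$, that is, a realization of $Z$ on an initial segment of the ordering, let $\omega(h)=\Pr(\mathcal E\mid h)$. Draw $Z$ conditionally on $\mathcal E$, reveal it in order, and stop as soon as $\omega(h)<\varepsilon\beta$. Let $X$ be the revealed part. It is a subset of a campaign, and hence a campaign.

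The conditional probability of stopping is at most $\varepsilon\beta/\Pr(\mathcal E)\le\varepsilon$. Thus, $\mathbb E\,v(X)\ge1-6\varepsilon$. Before stopping, the next move $i$ is included with conditional probability at most $y_i/(\varepsilon\,\omega(h))\le y_i/(\varepsilon^2\beta)$. The history of $X$ is a function of the history of $Z$, so the same bound holds given the history of $X$. The lemma follows with $\kappa_\varepsilon=(r+1)/(\eta\varepsilon^2\beta)$. □

### 3.3. Comparing the Relaxation with Adaptive Strategies

Fix $L\ge8$ and put $\Lambda=\ln n/\ln L$. Let $X$ be a $\rho$-unpredictable random campaign. Let $S$ be the set of plans funded against $X$ by a randomized strategy that attains $V_0$, with its randomization independent of $X$. Define

$$\pi_j=\Pr(j\in S),\qquad b_{ij}=\Pr(i\in X,\ j\in S).$$

Then $c\cdot\pi\le C$ and $\mathbb E\,D(X,S)\le V_0$. We say that move $i$ *triggers* plan $j$ if $b_{ij}>L\rho_i\pi_j$.

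The next lemma limits how many moves can trigger one plan. It is a form of the familiar principle that conditioning on an event of probability $\pi$ conveys at most $\ln(1/\pi)$ units of information (see, e.g., Raz 1998).

**LEMMA 3.** *If $i$ triggers $j$, then $j\in\mathcal J_i$. Moreover,*
$$\sum_{(i,j):\ i\text{ triggers }j}c_jb_{ij}\le4\Lambda C.$$

PROOF. If $\tau_j<\sigma_i$, the event $j\in S$ is determined by $B$'s randomization and the moves that precede $i$. Hence $b_{ij}\le\rho_i\pi_j$, which proves the first claim.

Fix $j$ with $\pi_j>0$, and let $Q$ be the set of moves that trigger it. Put
$$h=\mathbb E\big[\,|X\cap Q|\ \big|\ j\in S\big]=\sum_{i\in Q}b_{ij}/\pi_j\ \ge\ L\rho(Q).$$
Jensen's inequality, followed by successive conditioning along the ordering, gives
$$\pi_jL^h\le\mathbb E\,L^{|X\cap Q|}\le\prod_{i\in Q}\big(1+(L-1)\rho_i\big)\le e^{h}.$$
Since $\ln L\ge2$, we obtain $h\le2\ln(1/\pi_j)/\ln L$. Finally, $\pi\ln(1/\pi)\le\pi\ln n+1/n$ and $c_j\le C$, so
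$$\sum_jc_j\pi_j\ln(1/\pi_j)\le C\ln n+C\le2C\ln n.\qquad\square$$

We now put prices on the two kinds of spending. For $\lambda,\mu>0$ and a random campaign $Y$, let

$$v_i(x)=\mu\,c\cdot x^i+F_i(x),\qquad \Phi(x,Y)=\lambda\,c\cdot x^0+\mathbb E\sum_{i\in Y}v_i(x).$$

This function is convex in $x$ and linear in the distribution of $Y$. By the minimax theorem, it has a saddle point $(x,Y)$ when the entries of $x$ are restricted to $[0,1]$. Fix this point, and write $q_i=\Pr(i\in Y)$, $v_i=v_i(x)$, and $G=\max_Uv(U)$. Then $v(Y)=G$ with probability 1. By truncation, $x$ minimizes $\Phi(\cdot,Y)$ over all fractional playbooks.

**LEMMA 4.** *Let $\kappa>0$ and $0\le\theta\le1$. If $X$ is a $\kappa q$-unpredictable random campaign with $\Pr(i\in X)\ge\theta\kappa q_i$ for all $i$, then*

$$\mathbb E\,v(X)+\theta\kappa\lambda\,c\cdot x^0\ \le\ V_0+\kappa\lambda LC+4\mu\Lambda C. \tag{2}$$

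PROOF. Put $\rho=\kappa q$. Moves with $q_i=0$ occur in neither $X$ nor $Y$ and can be ignored. For the other moves, let $\theta_i=\Pr(i\in X)/\rho_i\in[\theta,1]$. Define

$$
\hat x^0=(1-\theta)x^0+L\pi,\qquad
\hat x^i_j=(1-\theta_i)x^i_j+\begin{cases}b_{ij}/\rho_i&\text{if $i$ triggers $j$,}\\0&\text{otherwise.}\end{cases}
$$

By Lemma 3, $\hat x$ is a fractional playbook. Whether or not $i$ triggers $j$,
$$\hat x^0_j+\hat x^i_j\ge(1-\theta_i)(x^0_j+x^i_j)+b_{ij}/\rho_i.$$
For $e\in E_i$, we have $\sum_{j\in N_e}b_{ij}\ge\Pr(i\in X,\ S\cap N_e\ne\emptyset)$. Therefore,

$$
1-\hat x^0(N_e)-\hat x^i(N_e)\le(1-\theta_i)\big(1-x^0(N_e)-x^i(N_e)\big)+\frac{\Pr(i\in X,\ S\cap N_e=\emptyset)}{\rho_i}.
$$

Take positive parts, multiply by $p_e$, sum over $E_i$, and add the priced cost of the response. This gives

$$
\rho_i\big(v_i(\hat x)-v_i\big)\le-\Pr(i\in X)\,v_i+\mathbb E\big[f_i(S)\mathbf 1_{i\in X}\big]+\mu\sum_{j:\ i\text{ triggers }j}c_jb_{ij}.
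$$

Summing over $i$ and using Lemma 3, we obtain

$$
0\le\kappa\big(\Phi(\hat x,Y)-\Phi(x,Y)\big)\le-\theta\kappa\lambda\,c\cdot x^0+\kappa\lambda LC-\mathbb E\,v(X)+V_0+4\mu\Lambda C.\qquad\square
$$

Applying (2) to the two campaigns of §3.2 yields the required comparison.

**LEMMA 5.** *There is a fractional playbook $x$ such that, for every campaign $U$,*

$$
c\cdot x^0\le\frac{64\kappa_\varepsilon LC}{\varepsilon},\qquad
\sum_{i\in U}c\cdot x^i\le\frac{12\Lambda C}{\varepsilon},\qquad
\sum_{i\in U}F_i(x)\le(1+16\varepsilon)V_0. \tag{3}
$$

PROOF. Take any $\Gamma>V_0$, and set $\lambda=\varepsilon\Gamma/(\kappa_\varepsilon LC)$ and $\mu=\varepsilon\Gamma/(4\Lambda C)$. For $\kappa\le\kappa_\varepsilon$, the right side of (2) is at most $(1+2\varepsilon)\Gamma$.

The campaign of Lemma 1, with $\kappa=1$ and $\theta=1/32$, gives $\lambda\,c\cdot x^0\le64\Gamma$. This is the first inequality.

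The campaign of Lemma 2, with $\kappa=\kappa_\varepsilon$ and $\theta=0$, gives $(1-6\varepsilon)G\le(1+2\varepsilon)\Gamma$. Hence, for all $U$,
$$\sum_{i\in U}\big(\mu\,c\cdot x^i+F_i(x)\big)\le G\le(1+16\varepsilon)\Gamma\le3\Gamma.$$
This proves the second inequality, and the third with $\Gamma$ in place of $V_0$. The first two bounds do not involve $\Gamma$, and $x$ lies in a compact set. Let $\Gamma$ decrease to $V_0$ and take a limit point. □

### 3.4. Single-Weapon Programs

We first compute a point that nearly satisfies (3). This step applies to programs of any size.

Round the two cost bounds in (3) up to rational numbers, by a factor of at most 2. Replace the damage bound by a trial value $z$, and linearize $F_i$ with one variable per cell. Separating the constraints indexed by $U$ requires maximizing a nonnegative linear function over $\mathcal U$. This is a multiple-choice knapsack problem for each account, and it has a fully polynomial approximation scheme (Lawler 1979).

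Run the ellipsoid method (Grötschel et al. 1988) with this scheme as the oracle, and stop if no violated constraint is found. In polynomial time, we either prove the system infeasible or obtain a point that satisfies the constraints indexed by $U$ within a factor $1+\varepsilon$ and all other constraints exactly. The least feasible $z$ is the optimum of a linear program and has polynomial encoding length. We may therefore try $z=0$ and then polynomially many increasing powers of $1+\varepsilon$. The first success gives a point $x$ with

$$
c\cdot x^0=O\Big(\frac{\kappa_\varepsilon LC}{\varepsilon}\Big),\quad
\max_U\sum_{i\in U}c\cdot x^i=O\Big(\frac{\Lambda C}{\varepsilon}\Big),\quad
\max_U\sum_{i\in U}F_i(x)\le(1+O(\varepsilon))V_0. \tag{4}
$$

To round $x$, let $S_0$ cover every cell with $x^0(N_e)\ge\varepsilon$. The vector $x^0/\varepsilon$ covers these cells fractionally, so the greedy algorithm (Chvátal 1979) achieves

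$$c(S_0)\le(1+4\ln n)\,c\cdot x^0/\varepsilon. \tag{5}$$

Likewise, let $S_i\subseteq\mathcal J_i$ cover every cell of $E_i$ with $x^i(N_e)\ge\varepsilon$. A cell of $E_i$ that is covered by neither set contributes at least $(1-2\varepsilon)p_e$ to $F_i(x)$. The resulting playbook therefore satisfies

$$D(U,S(U))\le\sum_{i\in U}f_i(S_0\cup S_i)\le\frac{1}{1-2\varepsilon}\sum_{i\in U}F_i(x)\le(1+O(\varepsilon))V_0. \tag{6}$$

Now suppose that each program consists of one weapon. Among the cells that $S_i$ must cover, it suffices to cover those whose corners are coordinatewise minimal. When these corners are listed by increasing time, their rates decrease. Each plan thus covers a consecutive run of them.

The covering matrix is an interval matrix and hence totally unimodular. A cheapest cover can be found in polynomial time, and $c(S_i)\le c\cdot x^i/\varepsilon$. After redundant plans are removed, $S_i$ is an effective single-weapon policy in the sense of Golany et al. (2012a). Taking $L=8$, combining (4)–(6), and rescaling $\varepsilon$ proves our first main result.

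**PROPOSITION 1.** *In the game of §2, suppose that $B$ has a global budget and every program consists of one weapon. In time polynomial in the input length and $1/\varepsilon$, one can compute a playbook whose damage against every campaign is at most $(1+\varepsilon)V_0\le(1+\varepsilon)V$ and whose budget factor is $K_\varepsilon\ln n$, where $K_\varepsilon=\exp(O(\varepsilon^{-3}\ln(1/\varepsilon)))$.*

With the enlarged budget, $B$ can publish this playbook and still do essentially as well as a secret, randomized, fully adaptive defender with the original budget. The dependence on $n$ cannot be improved.

**PROPOSITION 2.** *Unless P = NP, there is a constant $c_1>0$ such that no efficient $(c_1\ln n)$-defender exists for a global budget and single-weapon programs. This holds even if the campaign is announced at time 0.*

PROOF. See the appendix. □

### 3.5. Multiple-Weapon Programs

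A program may yield a family of weapons that call for different CMs. The responses then lose their interval structure, and we round them greedily as in (5). Inequality (6) is unchanged. By (4), the budget factor is
$$O\Big(\varepsilon^{-2}\ln n\,\Big(\kappa_\varepsilon L+\frac{\ln n}{\ln L}\Big)\Big).$$
The choice $L=\max\{8,\sqrt{\ln n}\}$ gives the following result.

**PROPOSITION 3.** *In the game of §2 with a global budget and arbitrary programs, the conclusion of Proposition 1 holds with budget factor $K_\varepsilon\ln^2n/\ln\ln n$.*

The additional factor is unavoidable, even for defenders that do not use playbooks.

**PROPOSITION 4.** *Unless satisfiability of formulas of length $\ell$ has circuits of size $\ell^{O(\log\log\ell)}$, there is a constant $c_2>0$ such that no efficient $(c_2\ln^2n/\ln\ln n)$-defender exists for a global budget and arbitrary programs. This holds even with one account and two decision epochs.*

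PROOF. See the appendix. □

## 4. Temporal Budget Constraints

Suppose now that $B$ has budgets $C^1,\dots,C^H>0$ for $H$ time intervals, and that plan $j$ spends $c_j^h\ge0$ during interval $h$. A global budget counts as one of these constraints. Feasibility, $V$, and $V_0$ refer to all $H$ constraints. A budget factor $\alpha$ means that each of them is exceeded by a factor of at most $\alpha$.

If the campaign is known, standard randomized rounding gives damage at most $(1+\varepsilon)$ times the optimum with budget factor $O(\varepsilon^{-1}\log(n+H))$, for any intervals. To see this, delete the plans that violate a budget on their own and solve the linear relaxation. Then sample the plans with probabilities scaled by that factor and truncated at 1. With high probability, all cells of fractional coverage at least $\varepsilon/2$ are covered, and Chernoff's bound controls all $H$ budgets. Against an adaptive attacker, the form of the intervals matters.

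### 4.1. Relaxed Cash Flow

When unspent funds carry over, all intervals start at time 0. Ordering them by length, we have $c_j^1\le\dots\le c_j^H$, and we may assume $C^1\le\dots\le C^H$.

Group the indices by the value of $\lfloor\log_2(C^h/C^1)\rfloor$, and let $\mathcal H$ contain the last index of each group. Consider the auxiliary problem with costs $c'_j=\sum_{h\in\mathcal H}c_j^h/C^h$ and global budget $|\mathcal H|$. Every feasible strategy is feasible for it, so its value $V_0$ is no larger.

A playbook with budget factor $\alpha$ for the auxiliary problem spends at most $\alpha|\mathcal H|C^h$ in each interval $h\in\mathcal H$. Every other interval is contained in an interval of $\mathcal H$ whose budget is less than twice its own. Propositions 1 and 3 now give the following.

**PROPOSITION 5.** *If unspent funds carry over, Propositions 1 and 3 remain valid with their budget factors multiplied by $2(1+\log_2(C^H/C^1))$. In particular, for fixed $\varepsilon$, single-weapon programs, and $C^H/C^1\le n^{O(1)}$, the factor is $O(\log^2n)$.*

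### 4.2. Strict Cash Flow

When the intervals are disjoint and unspent funds expire, $R$ can try to concentrate $B$'s responses in a few periods. The next result rests on the difficulty of recognizing in advance where this is possible. Its instances restrict the start times of the CMs, which is a special case of the start-time-dependent costs allowed in §3.3 of Golany et al. (2012a).

**PROPOSITION 6.** *Fix $0<\delta<1$. Unless NP has quasi-polynomial-size circuits, no efficient $2^{(\log n)^{1-\delta}}$-defender exists for disjoint budget periods and arbitrary lists of plans. This holds even with one account, single-weapon programs, and costs and budgets that lie between $n^{-O(1)}$ and $n^{O(1)}$.*

PROOF. See the appendix. □

## 5. Concluding Remarks and Extensions

Under a global budget, one standing portfolio and one prepared response per move come within $1+\varepsilon$ of the minimax damage. Under the stated complexity assumptions, they do so with the smallest order of extra funding available to any efficient defender. These are worst-case asymptotic statements, and the constant $K_\varepsilon$ is large.

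Several questions remain. We do not know whether $K_\varepsilon$ can be made polynomial in $1/\varepsilon$, or whether the extra logarithm in Proposition 5 is needed. Proposition 6 does not settle the case in which every CM can be started at any time at the same cost. Finally, our analysis does not cover random development times, nonadditive damage, prerequisites among $R$'s programs, or programs that $R$ can move between accounts.

## Appendix

In all of the constructions below, $d_0^w=1$, and a CM either neutralizes a weapon or has no effect on it. The attacker has one account, and each program has one move. We use two known results.

**Fact A** (Raz and Safra 1997, Dinur and Steurer 2014). There is a constant $c_0>0$ with the following property. Given $N$ and a formula $\psi$ of length at most $N$, one can construct a set cover instance and an integer $b$ in time $N^{O(1)}$. If $\psi$ is satisfiable, $b$ sets suffice to cover the elements. Otherwise, every cover has more than $c_0b\ln N$ sets.

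**Fact B** (Arora et al. 1998, Feige 1998, Raz 1998). Given a formula $\varphi$ of length $\ell$ and an integer $g\ge2$, one can construct the following in time $\ell^{O(\log g)}$: a $\Delta$-regular bipartite graph, a label set $\Sigma$, and a nonempty list of allowed label pairs for each edge. Here $g^4\le\Delta\le g^{O(1)}$ and $|\Sigma|\le g^{O(1)}$. If $\varphi$ is satisfiable, some labeling of the vertices satisfies every edge. Otherwise, no labeling satisfies more than a fraction $g^{-14}$ of the edges.

Fact B is the $O(\log g)$-fold parallel repetition of the clause–variable game for 3SAT-5, with vertices duplicated to equalize the degrees.

### Proof of Proposition 2

Apply Fact A with $N$ equal to the length of $\psi$. Each element becomes a weapon whose move is free, is detected at time 0, and deploys it at time 1. Each set becomes a CM that neutralizes its elements, with cost 1, start time 0, and duration 1. Put $T=2$ and $C=b$.

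If $\psi$ is satisfiable, then $V=0$. Against the campaign of all moves, the defender must produce a cover with at most $c_1b\ln n$ sets. Because $n\le N^{O(1)}$, for small $c_1$ no such cover exists when $\psi$ is unsatisfiable. □

### Two Auxiliary Lemmas

Consider an instance from Fact B with $M$ edges, and hence $2M/\Delta$ vertices. An *item* is an edge together with one of its allowed label pairs. An item has two *ends*, each consisting of a vertex and the label that the item gives it. If $\varphi$ is satisfiable, a satisfying labeling determines a *consistent set* of $M$ items, with one item per edge and one end per vertex.

**LEMMA 6.** *Suppose that $\varphi$ is unsatisfiable, and let $U$ be any set of items. There is a set $F$ of at most $|U|/g+M/g^4$ edges with the following property. Each item of $U$ whose edge is outside $F$ can be assigned to one of its ends, so that no end receives more than $\Delta/g^4$ items.*

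PROOF. Put in $F$ the edges that carry more than $g$ items of $U$. There are at most $|U|/g$ of them. Let $U'$ consist of the items of $U$ on the other edges.

Call an end popular if it belongs to more than $\Delta/g^4$ items of $U'$. A vertex meets at most $g\Delta$ items of $U'$, so it has at most $g^5$ popular ends. Add to $F$ every edge that carries an item of $U'$ with two popular ends.

Label each vertex independently by a random popular end, if it has one. Each added edge is then satisfied with probability at least $g^{-10}$. By Fact B, at most $g^{10}g^{-14}M$ edges were added. Assign every remaining item to an unpopular end. □

The second lemma says that one satisfiable formula can be hidden among many unsatisfiable ones. It uses the standard minimax method for circuits (cf. Impagliazzo 1995) and is related to the result of Ko (1983) on selective sets. A *selector* is a circuit that maps $P$ formulas of length $\ell$ to a subset of $\{1,\dots,P\}$, and returns at most $P/10$ indices whenever all of the formulas are unsatisfiable.

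**LEMMA 7.** *For any $P$ and any $s\ge\ell$, at least one of the following holds.*

*(i) Satisfiability of formulas of length $\ell$ has a circuit of size $O(\ell s)$.*

*(ii) There is a distribution on tuples $(\varphi_1,\dots,\varphi_P)$ with exactly one satisfiable formula, under which every selector of size at most $s$ includes the satisfiable index with probability at most $1/5$.*

PROOF. Consider pairs of distributions $\mathcal D_1$ and $\mathcal D_0$ on satisfiable and unsatisfiable formulas, respectively. The advantage of a circuit is its acceptance probability under $\mathcal D_1$ minus its acceptance probability under $\mathcal D_0$.

Suppose that every pair admits a circuit of size at most $s$ with advantage above $1/10$. By the minimax theorem, some random circuit accepts every satisfiable formula with probability at least $1/10$ higher than it accepts any unsatisfiable formula. Take $O(\ell)$ independent copies and compare the number of acceptances with a threshold. By Hoeffding's inequality and a union bound, some choice of copies is correct on all inputs. This gives (i).

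Otherwise, fix a pair for which all advantages are at most $1/10$. Choose an index $p$ uniformly, draw $\varphi_p$ from $\mathcal D_1$, and draw the other formulas independently from $\mathcal D_0$. If $\varphi_p$ were also drawn from $\mathcal D_0$, the tuple would be independent of $p$, and a selector would include $p$ with probability at most $1/10$. Once $p$ and the other formulas are fixed, inclusion of $p$ is decided by a circuit of size at most $s$ with input $\varphi_p$. Switching to $\mathcal D_1$ therefore adds at most $1/10$. This gives (ii). □

### Proof of Proposition 4

Let $\ell$ be large, and put $g=\lceil\ln\ell\rceil$ and $P=g^3$.

*Groups.* In an instance from Fact B, a *group* is either the set of all items of one edge, or a set of at most $g$ items that meet a common vertex and give it pairwise different labels. There are $g^{O(g)}$ groups. If $\varphi$ is satisfiable, each group contains at most one item of a consistent set.

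If $\varphi$ is unsatisfiable, every set $U$ of items can be covered by at most

$$2|U|/g+5M/g^4 \tag{7}$$

groups. To see this, apply Lemma 6 and use one group for each edge of $F$. Suppose that $u_z$ items are assigned to the ends at vertex $z$. Sort them by label and deal them cyclically into
$$\lceil\max\{u_z/g,\ \Delta/g^4\}\rceil\le u_z/g+2\Delta/g^4$$
piles. Each pile has at most $g$ items and repeats no label, so it is a group. Summing over the $2M/\Delta$ vertices proves (7).

*The game.* Take formulas $\varphi_1,\dots,\varphi_P$ and $\psi$ of length $\ell$. Apply Fact A to $\psi$ with $N=g^g$. Apply Fact B to each $\varphi_p$, call the result *theater* $p$, and let $M_p$ be its number of edges.

Each item $i$ of theater $p$ is a program of cost $1/M_p$, and $R$'s budget is 1. The program has a weapon $(i,y)$ for each element $y$ of the set cover instance. All moves are detected at time 1 and deploy their weapons at time 2. Put $T=3$ and $C=2$. The defender has two kinds of CMs, each of which may be started at time 0 or 1.

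- The *shield* of theater $p$ neutralizes all weapons of that theater. It has cost 1 and duration 2, so it is useful only if started at time 0.
- For each group $Q$ of theater $p$ and each set $Z$ of the set cover instance, a *patch* neutralizes $Q\times Z$. It has cost $g/(7bM_p)$ and duration 1.

The instance has size $g^{O(g)}=\ell^{O(\log\log\ell)}$.

If $\psi$ is satisfiable and at most one $\varphi_p$ is satisfiable, then $V=0$. Indeed, $B$ shields the satisfiable theater, if there is one. At time 1, it covers the detected items $U_p$ of each other theater by groups, and combines each group with a cover of $b$ sets. By (7), the patches cost at most
$$\frac g7\sum_p\Big(\frac{2|U_p|}{gM_p}+\frac5{g^4}\Big)\le1.$$

*Using the defender.* Suppose that an efficient defender as in the proposition exists. On these instances, its budget factor is at most some $\alpha=c_2\cdot O(g^2\ln g)$, where the implied constant is absolute. For small $c_2$ and large $\ell$,
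$$2\alpha\le P/10\qquad\text{and}\qquad14\alpha/g\le c_0\,g\ln g=c_0\ln N.$$
For each satisfiable $\psi$, the shields started at time 0 therefore define a selector of size $s=\ell^{O(\log\log\ell)}$. If case (i) of Lemma 7 holds, satisfiability has circuits of the claimed size.

In case (ii), draw $\ell$ independent tuples. For a fixed satisfiable $\psi$, the probability that the defender shields the satisfiable theater at time 0 in all of them is at most $5^{-\ell}$. There are at most $2^\ell$ formulas $\psi$. We can thus fix the tuples so that, for every satisfiable $\psi$, the satisfiable theater $p$ of at least one tuple is left unshielded.

For that tuple, let $R$ play a consistent set of $M_p$ items. The defender must neutralize all of their weapons, using at most $14\alpha bM_p/g$ patches of theater $p$. Each patch serves at most one of these items. Some item is therefore served by at most $14\alpha b/g\le c_0b\ln N$ patches, and their sets form a cover.

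Now build a circuit that contains the fixed tuples and their consistent sets. On input $\psi$, it simulates the $\ell$ plays and accepts if one of them yields such a cover. It accepts every satisfiable $\psi$, and by Fact A it accepts no other formula. Its size is $\ell^{O(\log\log\ell)}$. □

### Proof of Proposition 6

Let $t=\lceil1/\delta\rceil$, $g=2^{\lceil\log_2\ell\rceil^t}$, and $P=g^3$. Form theaters from $\varphi_1,\dots,\varphi_P$ as before. Each item of theater $p$ is now a single weapon, whose move costs $1/M_p$ and is detected at time 1. The attacker's budget is 1.

The periods have unit length, and each plan occupies exactly one period.

- Period $[0,1]$ has budget 1. It offers the shield of each theater at cost 1.
- Period $[1,2]$ has budget $2/g$. For each edge of theater $p$, it offers a CM of cost $1/M_p$ that neutralizes all items of that edge.
- Each end of each theater has its own later period, with budget $\Delta/g^4$. Each item has a CM of cost 1 that neutralizes only that item and can be developed in the period of either of its ends.

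All weapons become operational when the last of these periods ends, and the horizon ends one time unit later. We have $n\le\ell^{O(\log g)}$, and all costs and budgets lie between $n^{-O(1)}$ and $n^{O(1)}$. Since $(t+1)(1-\delta)<t$, the factor $\alpha=2^{(\log n)^{1-\delta}}$ is less than $g/4$ for large $\ell$.

If at most one formula is satisfiable, then $V=0$. The defender shields the satisfiable theater, if there is one, and applies Lemma 6 to the others. The edge CMs cost at most $1/g+P/g^4=2/g$, and the assigned items fit into the periods of their ends.

Suppose that an efficient $\alpha$-defender leaves the only satisfiable theater $p$ unshielded, and let $R$ play a consistent set there. Edge CMs neutralize at most $2\alpha M_p/g$ of its items. These items have only $2M_p/\Delta$ distinct ends, so individual CMs neutralize at most $2\alpha M_p/g^4$ more. The total is less than $M_p$, so some damage occurs although $V=0$. This is a contradiction.

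The defender must therefore always shield the satisfiable theater. It buys at most $\alpha\le P/10$ shields, so its first decision is a selector of quasi-polynomial size that violates case (ii) of Lemma 7. Case (i) follows. □
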